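# The Regret Exponents of $K$-Shapley Fairness When Arms Arrive and Depart

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharma, Jain and Dhamal showed that $M$ arms can be selected in proportion to their $K$-Shapley values, from full-bandit feedback, with fairness regret $\mathrm{poly}(M)\,\tilde O(T^{2/3})$. They left open the case in which arms arrive and depart. We determine how far their guarantee extends when $d$ arms are absent in each round and merit is the $K$-Shapley value among the arms present. For monotone submodular valuations and arbitrary absences, the minimax regret is $\min\{T,\kappa^{1/3}T^{2/3}\}$ up to $\mathrm{poly}(M,\log T)$ factors, where $\kappa=\binom MK/\binom{M-d}K$. The guarantee therefore survives exactly when $Kd=O(M\log M)$. For random absences with $Kd=M^{1+\theta}$, the optimal exponent of $T$ is $2/(3-\theta)$, so every exponent between $2/3$ and $1$ occurs. Coverage valuations, which include influence spread, are strictly easier. For $d=o(M)$, their exponent is $3/4$ under arbitrary absences beyond the same threshold, and $\max\{2/3,(2+\theta)/4\}$ under random absences.

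## 1. Introduction

A platform that repeatedly selects a small team rarely has the same candidates every time. Influencers go offline, workers take other jobs, and devices disconnect. If selection is to follow merit, the platform must know the merits of the candidates it has today.

Sharma, Jain and Dhamal [1] studied a fixed set of candidates, modelled as a budgeted combinatorial bandit with full-bandit feedback (BCMAB-FBF). They measure merit by the $K$-Shapley value, an arm's average marginal contribution within coalitions of at most $K$ arms. They prove that $T^{2/3}$ is the optimal order of fairness regret, and they name arriving and departing arms as a direction for future work.

This extension raises a difficulty that is absent when merit is a mean reward. An arm's $K$-Shapley value averages over its possible teammates, so it changes when *other* arms leave. The learner must learn $M$ functions of the available pool instead of $M$ numbers. With $d$ absent arms, treating each pool separately multiplies the regret bound by $\binom Md^{1/3}$. The question is how much one pool reveals about another.

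We answer it by finding the infimum of the exponents $\alpha$ for which regret $\mathrm{poly}(M)\,T^\alpha$ is possible.

**Table 1.** Optimal exponents. Here $\theta=\lim_{M\to\infty}\log_M(1+8Kd/M)$. The last column assumes $d=o(M)$.

| Absences | Monotone, or monotone submodular | Coverage |
|---|---|---|
| Random | $\dfrac{2}{3-\theta}$ | $\max\left\{\dfrac23,\dfrac{2+\theta}{4}\right\}$ |
| Arbitrary, $Kd=O(M\log M)$ | $2/3$ | $2/3$ |
| Arbitrary, otherwise | $1$ | $3/4$ |

For example, take submodular valuations with $K=\sqrt M$ and a tenth of the arms absent at random. The optimal exponent is $4/5$. With $K=d=M^{0.6}$, only a vanishing fraction of the arms is absent. Even so, arbitrary absences force regret $T/\mathrm{poly}(M)$ for every horizon up to $\exp(M^{0.2})$.

We make three contributions.

- We prove the lower bounds in Table 1. They hold without computational assumptions, and the hard instances satisfy the assumptions of [1] in every pool that occurs.
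- We give a learner that attains every exponent in the table by sharing observations between pools.
- We separate coverage valuations from submodular ones. Both experimental environments of [1] are coverage valuations, so they admit polynomial-prefactor, sublinear regret even where submodular valuations do not.

## 2. Related Work

**Meritocratic fairness.** Merit-proportional exposure in bandits is due to Wang et al. [2] and was extended to semi-bandits by Chen et al. [3]. The closest work is [1]. We borrow its device of an arm with fair selection probability one, which makes exploration costly. We also borrow its conversion of merit estimates into a policy.

**Sleeping arms.** Changing availability has been studied for reward maximization [4] and for fixed quotas [5]. Kale, Lee and Pál [6] prove computational hardness by encoding inputs to disjunctions in the availability pattern, and Lemma 4 uses a related encoding. We know of no earlier regret bounds for a merit that depends on the available pool.

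**Shapley value and learning.** Reliability games [7] allow players to fail, but the valuation is known. Shapley values of a fixed game are estimated from samples in [8], [9], and the first part of Lemma 5 is the stratified representation used there. Hiding information in nearly disjoint sets appears in [10], and the learnability of coverage functions is studied in [11].

Our lower bound is a variant of Assouad's method [12]. Our estimators use the balance heuristic [13] with a coverability argument [14], exponentiated-gradient regression [15], and low-degree truncation [16].

## 3. Preliminaries and Problem Statement

Throughout, $2\le K\le M/8$, $0\le d\le M/8$ and $m=M-d$. An unknown monotone valuation $V$ maps sets of at most $K$ arms to $[0,1]$, with $V(\emptyset)=0$.

In round $t$, a set $D_t$ of $d$ arms is absent, and the learner sees the *pool* $A_t=[M]\setminus D_t$. It selects $S_t\subseteq A_t$ of size $r_t\in[K]$ and observes an independent reward $Y_t\in[0,1]$ with mean $V(S_t)$. We consider two models.

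- **Arbitrary absences.** The sequence $(D_t)$ is fixed in advance and unknown.
- **Random absences.** The instance includes a known set $U$ of at least $M/2$ intermittent arms. The $D_t$ are independent uniform $d$-subsets of $U$.

The rates depend on
$$\kappa=\binom MK\Big/\binom mK,\qquad \vartheta=\log_M\Big(1+\frac{8Kd}{M}\Big)\in[0,1].$$
Writing $\kappa=\prod_{i<K}\frac{M-i}{m-i}$ gives
$$e^{Kd/M}\le\kappa\le e^{4Kd/(3M)}.\tag{1}$$

Let $h_Z(S)=\mathbf 1\{S\cap Z\ne\emptyset\}$. A *coverage valuation* has the form $\sum_{Z\subseteq[M]}w_Zh_Z$ with $w_Z\ge0$ and $\sum_Zw_Z\le1$. Examples are $1-\prod_{a\in S}(1-\mu_a)$ and the expected fraction of nodes reached by an independent cascade [19].

### 3.1 $K$-Shapley Value of a Pool

The merit of $i\in A$ is its $K$-Shapley value in the game restricted to $A$:
$$\phi_i(A)=\frac1K\sum_{r=0}^{K-1}\ \mathop{\mathbb E}_{B\subseteq A\setminus\{i\},\,|B|=r}\big[V(B\cup\{i\})-V(B)\big],\tag{2}$$
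where $B$ is uniform. By [1, Theorem 1], this is the only merit satisfying the four axioms of [1] within each pool.

Put $\Phi(A)=\sum_{i\in A}\phi_i(A)$. By $K$-efficiency, $\Phi(A)$ is $m/K$ times the mean of $V$ over the $K$-subsets of $A$. In particular, $\Phi(A)\le m/K$.

### 3.2 Meritocratic Fairness

The fair share of arm $i$ in pool $A$ is $\pi_A^*(i)=K\phi_i(A)/\Phi(A)$. Following [1], we call an instance *admissible* if $\phi_i(A)\ge\epsilon$ and $\pi^*_A(i)\le1$ for every pool $A$ that can occur and every $i\in A$. This forces $\epsilon\le1/K$.

**Definition 1 (Fairness Regret).** Let $\mathcal H_{t-1}$ be the history, including the learner's past randomness. Put $p_t(i)=\frac K{r_t}\Pr(i\in S_t\mid\mathcal H_{t-1},A_t,r_t)$ and
$$\mathrm{FR}_T=\mathbb E\sum_{t=1}^T\|p_t-\pi^*_{A_t}\|_1 .$$

For $d=0$ this is the query-normalized regret of [1]. It never exceeds $2KT$.

**Definition 2 (Fairness Exponent).** Fix a valuation class, an absence model, and functions $K(M)$ and $d(M)$. Let $\mathcal R(M,T)$ be the minimax value of $\mathrm{FR}_T$ over admissible instances with $\epsilon=1/(16M)$. The *fairness exponent* is the infimum of the $\alpha$ for which some constant $C$ satisfies $\mathcal R(M,T)\le M^CT^\alpha$ for all large $M$ and all $T$.

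Our upper bounds are polynomial in $1/\epsilon$, so any smaller inverse-polynomial $\epsilon$ gives the same exponents. For random absences, we assume that $\vartheta$ converges to a limit $\theta$.

### 3.3 Lower Bound on Fairness Regret

**Theorem 1 (Lower Bound).**

1. For monotone submodular valuations, arbitrary absences and all $M,K,d,T$,
$$\mathcal R(M,T)\ge\frac{\min\{T,\ \kappa^{1/3}T^{2/3}\}}{512M^3}.$$
2. Every fairness exponent is at least its entry in Table 1.

*Proof sketch.* We hide $N$ signs in the way two arms interact with their teammates. The perturbation is antisymmetric in the two arms, so it moves merit between them and changes no other share. In particular, a third arm can keep share exactly one in every pool.

Learning the signs takes about $N$ informative queries. Not knowing them costs about $\sigma$ per round, where $\sigma$ measures how much of the interaction survives averaging over the pool. Arbitrary absences allow $N\approx\kappa$ and $\sigma\approx1$. Random absences allow $N\approx M^j$ and $\sigma\approx(Kd/M^2)^{j/2}$ for every interaction order $j$. Requiring a coverage valuation shrinks the perturbation by a factor $\sqrt N$. The full proof is in Appendix A.

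The failure of the $T^{2/3}$ rate does not depend on the arm with share one. Even when all fair shares are within a factor two of uniform, random absences force exponent at least $(1+\theta)/2$ for submodular valuations (Appendix A.3).

## 4. Proposed Approach

The learner has a *general mode*, with largest query size $R=K$, and a *coverage mode*, with $R=K-1$. The merit estimators in Step 1 are defined in Appendix B.

**Algorithm 1.** *Input:* the mode and an exploration rate $\eta$. In coverage mode, $\eta=\epsilon$. In each round $t$:

1. Observe $A_t$ and compute estimates $\hat\phi_{t,i}$ from earlier exploration rounds.
2. Clip the estimates for $i\in A_t$ to $[\epsilon,1]$ and rescale them to sum to $K$. Let $\pi_t$ be an $\ell_1$-nearest point of $\{p\in[K\epsilon/m,1]^{A_t}:\sum_ip_i=K\}$.
3. Independently draw $r_t$ uniformly from $[R]$ and $X_t\sim\mathrm{Bernoulli}(\eta)$.
4. If $X_t=1$, explore by selecting a uniform $r_t$-subset of $A_t$.
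5. Otherwise select a random $r_t$-subset of $A_t$ with marginals
$$q(i)=\frac{r_t}K\pi_t(i)\ \ \text{(general)},\qquad q(i)=\frac{(r_t/K)\,\pi_t(i)-\eta r_t/m}{1-\eta}\ \ \text{(coverage)}.$$

**Theorem 2 (Fairness Regret).** With the estimators and rates $\eta$ of Appendix B, Algorithm 1 has the following guarantees on admissible instances. The implied constants are absolute.

1. Under arbitrary absences, $\mathrm{FR}_T=O\big(M^2\epsilon^{-1}(\kappa\ln eT)^{1/3}\,T^{2/3}\big)$.
2. Under random absences, $\mathrm{FR}_T=O\big(M^2\epsilon^{-1}\,T^{2/(3-\vartheta)}\big)$.
3. For coverage valuations and any chosen integer $1\le\ell<K$,
$$\mathrm{FR}_T=O\Big(M^3\epsilon^{-2}\Big(2^\ell T^\beta+T\Big/\tbinom{K-1}{\ell}\Big)\Big),$$
where $\beta=3/4$ under arbitrary absences and $\beta=(2+\vartheta)/4$ under random absences.

*Proof sketch.* Each merit is the average, over coalitions in the pool, of a function that does not depend on the pool. Part 1 reuses an observation in every later pool containing its coalition. Part 2 uses the fact that averaging over a random pool damps high-order interactions.

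For Part 3, the contribution of size-$K$ coalitions is extrapolated from the $\ell$ preceding sizes. At those sizes no arm needs probability one, so Step 5 cancels the effect of exploration on the marginals exactly. The full proof is in Appendix B.

**Theorem 3 (Optimal Exponents).** The fairness exponents equal the entries of Table 1.

The proof is in Appendix C.

## 5. Conclusion

Whether the $T^{2/3}$ guarantee of [1] extends to changing pools is governed by $Kd/M$, the expected number of absent arms in a uniform $K$-set. For submodular valuations, arbitrary absences destroy the guarantee once this number grows faster than $\log M$. Random absences degrade it continuously. Coverage valuations never need an exponent above $3/4$ when $d=o(M)$.

Our bounds are tight only up to $\mathrm{poly}(M)$ factors and arbitrarily small powers of $T$. The learners for Parts 2 and 3 of Theorem 2 are not claimed to be computationally efficient. The lower bounds keep three arms permanently present, so they do not settle the special case $U=[M]$. The exact coverage exponents for $d=\Theta(M)$ also remain open.

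# Appendix

We write $(a)_j=a(a-1)\cdots(a-j+1)$ and identify a pool with its absent set when convenient.

## A. Proof of Theorem 1 (Lower Bound)

Arms $1,2,3$ are never absent. Let $U_0=\{4,\dots,M\}$ and $u=M-3$. The absent sets are i.i.d. from a law $\nu$ on the $d$-subsets of $U_0$. By averaging over the sequence, a lower bound for any $\nu$ is also a lower bound for arbitrary absences.

For $D\sim\nu$ and $0\le r<K$, let $B_r$ be a uniform $r$-subset of $U_0\setminus D$.

### A.1 From Test Systems to Regret

**Definition 3 (Test System).** An *$(N,\sigma)$-test system* consists of a law $\nu$, functions $f_1,\dots,f_N$ on subsets of $U_0$, and functions $\psi_1,\dots,\psi_N$ on the support of $\nu$, such that:

- $\sum_kf_k^2\le1$ and $\sum_k\psi_k^2\le1$ pointwise;
- for every $r<K$, the matrix $\big(\mathbb E[f_k(B_r)\psi_l(D)]\big)_{k,l}$ is diagonal and nonnegative;
- for $r=K-1$, its diagonal entries are at least $\sigma/N$.

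The system has *width* $W$ if each $\sqrt Nf_k(B)$ is a sum of $W$ terms $\pm\mathbf 1\{B\cap Z=\emptyset\}$ with $Z\subseteq U_0$.

**Lemma 1.** Given an $(N,\sigma)$-test system and any learner, there are admissible instances with $\epsilon=1/(16M)$ as follows.

(a) For every $T$, a monotone submodular instance has
$$\mathrm{FR}_T\ge\frac{\min\{\sigma T,\ N^{1/3}(\sigma T)^{2/3}\}}{128M^3}.$$
For all sufficiently large $T$, its valuation is also a coverage valuation.

(b) If the system has width $W$ and $T=N^2$, a coverage instance has $\mathrm{FR}_T\ge\sigma T^{3/4}/(512\,WM^{3/2})$.

(c) If $T=N$, a monotone submodular instance with all shares in $[K/(2m),2K/m]$ has $\mathrm{FR}_T\ge\sigma T/(128M^3)$.

*Proof.* **The instances.** Draw $\omega$ uniformly from $\{\pm1\}^N$ and put $L=2\sqrt M$. Call $\omega$ *good* if $|\sum_k\omega_kf_k|\le L$ and $|\sum_k\omega_k\psi_k|\le L$ everywhere. By Hoeffding's inequality and a union bound, $\omega$ is bad with probability at most $4\cdot2^Me^{-2M}\le1/16$.

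Let $F_\omega=\frac\Delta L\sum_k\omega_kf_k$ for good $\omega$, and $F_\omega=0$ otherwise. Thus $|F_\omega|\le\Delta$. Rewards are Bernoulli with means
$$V_\omega(S)=V_0(S)+\big(\mathbf 1\{2\in S\}-\mathbf 1\{3\in S\}\big)\,\xi(S)\,F_\omega(S\cap U_0).$$
In (a) and (c), $\xi(S)=\mathbf 1\{|S|=K,\ 1\notin S\}$. In (b), $\xi\equiv1$.

We choose $V_0$ and $\Delta$ below. In every case, $V_0$ has $\Phi(A)\le1$ and takes values in $[\frac1{8M},\frac12]$ on nonempty sets. Let $\overline{\mathrm{FR}}$ be the regret averaged over $\omega$. It suffices to bound this average from below.

**Effect on the merits.** Swapping arms 2 and 3 fixes every pool and negates the perturbation. By (2), the perturbation therefore changes $\phi_2$ and $\phi_3$ by opposite amounts $\pm g_\omega(D)$. It changes no other merit, and so leaves $\Phi$ unchanged.

Consider its effect on the marginal contribution of arm 2 to a set $B$. In (b), the effect is $F_\omega(B\cap U_0)$. In (a) and (c), it is $F_\omega(B)\mathbf 1\{B\subseteq U_0,\ |B|=K-1\}$. In all cases, $|g_\omega|\le\Delta$ and
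$$g_\omega(D)=\sum_{r<K}\rho_r\,\mathbb E[F_\omega(B_r)\mid D]$$
for constants $\rho_r\ge0$. Since $m\ge7K$,
$$\rho_{K-1}=\frac1K\cdot\frac{(m-K)(m-K-1)}{(m-1)(m-2)}\ge\frac1{2K}.$$

Let $\omega,\omega'$ be good and at Hamming distance $H$. Definition 3 gives
$$\mathbb E_\nu\Big[(g_\omega-g_{\omega'})\sum_k(\omega_k-\omega'_k)\psi_k\Big]\ge\frac\Delta L\cdot4H\cdot\frac{\sigma}{2KN}.$$
The sum over $k$ has absolute value at most $2L$. Hence
$$\|g_\omega-g_{\omega'}\|_{L^1(\nu)}\ge\frac{\Delta\sigma H}{4KMN}.\tag{3}$$

**Information.** Let $\mathbb P_\omega$ and $\mathbb P_0$ be the laws of the history under $V_\omega$ and $V_0$. The chain rule and $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ give
$$I(\omega;\mathcal H_T)\le\mathbb E_\omega\mathrm{KL}(\mathbb P_\omega\|\mathbb P_0)\le16M\Delta^2\,\mathbb E\sum_t\xi(S_t).\tag{4}$$
We claim that
$$I(\omega;\mathcal H_T)\le\frac N4\quad\Longrightarrow\quad\overline{\mathrm{FR}}\ge\frac{\Delta\sigma T}{64M}.\tag{5}$$

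Fix $t$. Let $\omega'$ be a conditionally independent copy of $\omega$ given $\mathcal H_{t-1}$, and put $z_k=\mathbb E[\omega_k\mid\mathcal H_{t-1}]$. By Pinsker's inequality and the independence of the signs,
$$\sum_k\mathbb Ez_k^2\le2\sum_kI(\omega_k;\mathcal H_{t-1})\le2I(\omega;\mathcal H_T)\le N/2.$$
So $\mathbb EH=\frac12\sum_k(1-\mathbb Ez_k^2)\ge N/4$. Discarding the event that $\omega$ or $\omega'$ is bad loses at most $N/8$. By (3),
$$\mathbb E\|g_\omega-g_{\omega'}\|_{L^1(\nu)}\ge\frac{\Delta\sigma}{32KM}.$$
By the triangle inequality, every $\mathcal H_{t-1}$-measurable function $\hat g$ satisfies $\mathbb E\|\hat g-g_\omega\|_{L^1(\nu)}\ge\Delta\sigma/(64KM)$.

Let $\phi_2^0$ be the merit of arm 2 under $V_0$, and take
$$\hat g(A)=\frac{\Phi(A)}K\,\mathbb E[p_t(2)\mid\mathcal H_{t-1},A_t=A]-\phi_2^0(A).$$
The pool $A_t$ is independent of $(\omega,\mathcal H_{t-1})$, and $\Phi\le1$. By Jensen's inequality, the expected loss on arm 2 in round $t$ is at least $K\,\mathbb E\|\hat g-g_\omega\|_{L^1(\nu)}$. Summing over $t$ proves (5).

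**Part (a).** Put
$$v(r)=\frac K{4M}\big(1-(1-1/K)^r\big),\qquad\zeta=\frac{v(K)}K\in\Big[\frac1{8M},\frac1{4M}\Big],$$
and let
$$V_0(S)=v(|S|)+\frac{m-K}{K-1}\,\zeta\,\mathbf 1\{1\in S\}.$$
Under $V_0$, arm 1 has merit $\zeta\frac{m-1}{K-1}$ and every other arm has merit $\zeta$. So $\Phi\le1/2$, arm 1 has share one, and the other shares equal $\frac{K-1}{m-1}\le\frac17$.

All marginal gains of $V_0$ are at least $1/(4eM)$. For distinct $i,i'\notin S$ with $|S|\le K-2$,
$$V_0(S\cup\{i\})+V_0(S\cup\{i'\})-V_0(S\cup\{i,i'\})-V_0(S)\ge\frac1{4eMK}\ge\frac1{2M^2}.$$
Only $K$-sets are perturbed, so $V_\omega$ is monotone and submodular whenever $\Delta\le1/(2M^2)$. In that case $\Delta\le\zeta/2$, so $V_\omega$ is admissible. Arm 1 still has share one in every pool.

It follows that $\mathbb E\,\xi(S_t)=\mathbb E[\mathbf 1\{r_t=K\}(1-p_t(1))]$ is at most the expected loss in round $t$. Thus $\mathbb E\sum_t\xi(S_t)\le\overline{\mathrm{FR}}$, and (4) and (5) give
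$$\overline{\mathrm{FR}}\ge\frac1{64M}\min\Big\{\frac N{\Delta^2},\ \Delta\sigma T\Big\}.$$
The choice $\Delta=\frac1{2M^2}\min\{1,(N/(\sigma T))^{1/3}\}$ yields the stated bound.

Finally, $v(|S|)=\frac K{4M}\mathbb E\,h_Z(S)$, where $Z$ contains each arm independently with probability $1/K$. So $V_0$ gives positive weight to every nonempty $Z$, with total weight below one. By Möbius inversion, the $h_Z$ span the set functions that vanish at $\emptyset$. Since $\Delta\to0$ as $T\to\infty$, every $V_\omega$ is eventually a coverage valuation.

**Part (b).** For $Z\subseteq U_0$,
$$\big(\mathbf 1\{2\in S\}-\mathbf 1\{3\in S\}\big)\mathbf 1\{S\cap Z=\emptyset\}=h_{Z\cup\{2\}}(S)-h_{Z\cup\{3\}}(S).$$
Put $\Delta=1/(8W\sqrt{MN})$ and
$$V_0(S)=\frac{|S|}{4M}+\frac{\Delta}{L\sqrt N}\sum_Z\big(h_{Z\cup\{2\}}(S)+h_{Z\cup\{3\}}(S)\big).$$
The sum runs, with multiplicity, over the $NW$ sets in the width representation. This second part has total weight $1/(8M)$.

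The perturbation only moves weight between the two members of each pair, and all weights stay nonnegative. So $V_\omega$ is a coverage valuation. Its merits lie in $[\frac1{4M},\frac3{8M}]$, which makes it admissible. By (4), the information is at most $16M\Delta^2N^2\le N/4$. Now apply (5).

**Part (c).** Take $V_0(S)=v(|S|)$ and $\Delta=1/(2M^2)$. As in (a), $V_\omega$ is monotone and submodular. Its merits lie in $[\zeta/2,3\zeta/2]$ and sum to $m\zeta$. By (4), the information is at most $16M\Delta^2N\le N/4$. Now apply (5). ∎

### A.2 Three Test Systems

**Lemma 2 (Private coalitions).** There is an $(N,1/2)$-test system with $N\ge\kappa/10$.

*Proof.* A fixed $(K-1)$-subset of $U_0$ avoids a uniform $d$-subset with probability $1/\kappa'$, where
$$\kappa'=\binom{M-3}{K-1}\Big/\binom{m-3}{K-1}\ge\prod_{i=1}^{K-1}\frac{M-i}{m-i}\ge\frac78\kappa.$$
Draw $n=\lceil\kappa'/4\rceil$ independent uniform $d$-subsets $D^1,\dots,D^n$ of $U_0$. Call a $(K-1)$-subset of $U_0\setminus D^k$ *private to $k$* if it meets every other $D^l$.

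For each $k$, the expected fraction of non-private subsets is at most $(n-1)/\kappa'\le1/4$. Hence in some outcome, at least $n/2\ge\kappa/10$ indices have at least half of their subsets private. Keep these indices. Their sets $D^k$ are necessarily distinct.

Let $\nu$ be uniform on the kept sets. Let $f_k$ indicate the sets private to $k$, and let $\psi_k=\mathbf 1\{D=D^k\}$. Each family has disjoint supports. The matrices in Definition 3 vanish for $r<K-1$. For $r=K-1$, the matrix is diagonal with entries at least $1/(2N)$. ∎

The other two systems share an estimate. Let $s$ be the power of two in $[M/K,2M/K)$, and let $j\le K/8$. Take $j$ disjoint $s$-sets inside a ground set of size $n_0\in\{u,u-d\}$, so that $n_0-K\ge M/2$. A uniform $(K-1)$-subset of the ground set meets each of them exactly once with probability at least
$$s^j\frac{(K-1)_j}{(n_0)_j}\Big(1-\frac{js}{n_0-K}\Big)^K\ge2^{-j}\Big(1-\frac{4j}K\Big)^K\ge2^{-9j}.\tag{6}$$
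The last step uses $1-y\ge4^{-y}$ on $[0,1/2]$.

For a set of arms $G$ and a function $\chi:G\to\{\pm1\}$, put $\chi(B)=\sum_{a\in B\cap G}\chi(a)$ and
$$e_\chi(B)=\mathbf 1\{B\cap\chi^{-1}(-1)=\emptyset\}-\mathbf 1\{B\cap\chi^{-1}(1)=\emptyset\}.$$
If $B\cap G$ is nonempty and $\chi$ is constant on it, then $e_\chi(B)$ equals that constant. Otherwise $e_\chi(B)=0$. Hence $e_\chi(B)\chi(B)\ge0$, with value one when $|B\cap G|=1$. A product of $j$ functions $e_\chi$ expands into $2^j$ terms $\pm\mathbf 1\{B\cap Z=\emptyset\}$.

**Lemma 3 (Random absences).** Let $1\le j\le\min\{K/8,d\}$. There is a test system of width $2^j$ in which $\nu$ is uniform, $N=\Theta(M^j)$ and $\sigma=\Theta\big((Kd/M^2)^{j/2}\big)$. The implied constants depend only on $j$.

*Proof.* Inside $U_0$, form $j$ disjoint blocks, each consisting of $\lfloor u/(js)\rfloor\ge1$ disjoint groups of $s$ arms. Identify each group with $\mathbb F_2^{\log_2s}$.

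An index $k$ chooses, in each block $b$, a group $G_b$ and a nontrivial character $\chi_b$ of that group. There are $N=(\lfloor u/(js)\rfloor(s-1))^j=\Theta(M^j)$ indices. Define
$$f_k(B)=N^{-1/2}\prod_{b=1}^je_{\chi_b}(B),\qquad\psi_k(D)=(sd)^{-j/2}\prod_{b=1}^j\big(-\chi_b(D)\big).$$
Since $|e_\chi|\le1$, we have $\sum_kf_k^2\le1$. In a group $G$, Parseval's identity gives $\sum_\chi\chi(D)^2\le s|D\cap G|$. Summing within blocks and multiplying over blocks gives $\sum_k\psi_k^2\le1$.

Translate each group $G$ by an element $z_G$. This permutation of $U_0$ preserves the law of $(B_r,D)$. It multiplies both $f_k$ and $\psi_k$ by $\prod_b\chi_b(z_{G_b})$. Distinct indices give distinct characters of the translation group, so all off-diagonal entries vanish.

Given $B_r=B$, the set $D$ is a uniform $d$-subset of $U_0\setminus B$. The chosen groups are disjoint and each $\chi_b$ sums to zero. Therefore
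$$\mathbb E[\psi_k(D)\mid B_r=B]=(sd)^{-j/2}\frac{(d)_j}{(u-r)_j}\prod_b\chi_b(B).$$
Since $e_\chi(B)\chi(B)\ge0$, the diagonal entries are nonnegative. For $r=K-1$, estimate (6) shows that they are $\Omega\big(N^{-1/2}(sd)^{-j/2}(d/M)^j\big)$. Multiplying by $N$ and using $s=\Theta(M/K)$ gives the stated $\sigma$. ∎

**Lemma 4 (Encoded absences).** Let $j\ge1$, and let $n\ge2$ be a power of two with $2jn\le Kd/M$. There is a test system of width $2^j$ with $N=(n-1)^j$ and $\sigma=2^{-9j}$.

*Proof.* The hypothesis gives $jns\le d$ and $j\le K/8$. Choose disjoint groups $G_1,\dots,G_j\subseteq U_0$, each identified with $\mathbb F_2^{\log_2n}\times[s]$.

Draw independent uniform $z_1,\dots,z_j\in\mathbb F_2^{\log_2n}$. Let $D$ contain all of each $G_b$ except $\{z_b\}\times[s]$. Add a fixed set of $d-j(n-1)s$ arms of $U_0$ outside the groups, so that $|D|=d$.

An index $k$ is a tuple of nontrivial characters $(\chi_1,\dots,\chi_j)$, acting on first coordinates. Put
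$$f_k=N^{-1/2}\prod_be_{\chi_b},\qquad\psi_k(D)=N^{-1/2}\prod_b\chi_b(z_b).$$
Both families satisfy the pointwise bounds. For $B$ disjoint from $D$, we have $e_{\chi_b}(B)=\chi_b(z_b)\mathbf 1\{B\cap G_b\ne\emptyset\}$. The probability that $B_r$ meets all the groups does not depend on $(z_b)$. By orthogonality of characters,
$$\mathbb E[f_k(B_r)\psi_l(D)]=\frac{\mathbf 1\{k=l\}}N\Pr(B_r\text{ meets every }G_b).$$
For $r=K-1$, this probability is at least $2^{-9j}$ by (6). ∎

### A.3 Completing the Proof

Part 1 of Theorem 1 follows from Lemmas 1(a) and 2. For Part 2, suppose that $\mathcal R(M,T)\le M^CT^\alpha$ for all large $M$ and all $T$.

**The bound $2/3$.** For any $\nu$, the functions $f_1=\psi_1=1$ form a $(1,1)$-test system. Fix $M$ and let $T\to\infty$ in Lemma 1(a). This gives $\alpha\ge2/3$ in every cell of the table, including the coverage cells.

**Random absences with $\theta>0$.** Here $K,d\to\infty$. For each fixed $j$, Lemma 3 gives $N=M^{j+o(1)}$ and $\sigma=M^{-(1-\theta)j/2+o(1)}$.

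For submodular valuations, apply Lemma 1(a) with $T=\lceil N/\sigma\rceil$. The regret is at least $N/(128M^3)$, so
$$j-3\le C+\alpha(3-\theta)j/2.$$
For coverage valuations, Lemma 1(b) gives
$$(2+\theta)j/2-3/2\le C+2\alpha j.$$
Letting $j\to\infty$ yields $\alpha\ge2/(3-\theta)$ and $\alpha\ge(2+\theta)/4$, respectively. The same calculation with Lemma 1(c) gives $\alpha\ge(1+\theta)/2$ for near-uniform shares. For $\theta=0$, that bound follows from (4) and (5) with the trivial system, the base valuation of (c), and $\Delta=1/(2M^2\sqrt T)$.

**Arbitrary absences with $Kd\ne O(M\log M)$.** Pass to a subsequence on which $Kd/(M\ln M)\to\infty$. By (1), $\kappa$ is superpolynomial in $M$. Part 1 with $T=\lfloor\kappa\rfloor$ gives $\alpha\ge1$ for submodular valuations.

For coverage valuations, fix a power of two $n\ge4$ and take $j=\lfloor Kd/(2nM)\rfloor$, so that $j/\ln M\to\infty$. At $T=(n-1)^{2j}$, Lemmas 1(b) and 4 give regret at least $2^{-10j}T^{3/4}/(512M^{3/2})$. Hence $\alpha\ge3/4-5/\log_2(n-1)$. Let $n\to\infty$. ∎

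## B. Proof of Theorem 2 (Regret of Algorithm 1)

Let $\mu_A$ be the law of a uniform $r$-subset of $A$, with $r$ uniform in $[R]$. Write $(Qf)(A)=\mathbb E_{S\sim\mu_A}f(S)$.

### B.1 Reduction to Estimating Averages

**Lemma 5.** There are known functions $c_i$, $i\in[M]$, which do not depend on the pool and satisfy the following for every pool $A$ and every $i\in A$.

- In general mode, $|c_i|\le\Gamma:=M$ and $\phi_i(A)=Q(c_iV)(A)$.
- In coverage mode, $|c_i|\le\Gamma:=2^\ell M$, and every coverage valuation has $|\phi_i(A)-Q(c_iV)(A)|\le1/\binom{K-1}\ell$.

*Proof.* Let $y_r$ be the mean of $V$ over the $r$-subsets of $A$ containing $i$, and $y'_r$ the mean over those omitting $i$. By (2),
$$K\phi_i(A)=\sum_{r=1}^Ky_r-\sum_{r=1}^{K-1}y'_r.$$
For $r\le R$,
$$y_r=\frac{Rm}r\,\mathbb E_{\mu_A}\big[\mathbf 1\{|S|=r,\,i\in S\}V(S)\big],\qquad y'_r=\frac{Rm}{m-r}\,\mathbb E_{\mu_A}\big[\mathbf 1\{|S|=r,\,i\notin S\}V(S)\big].$$
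These indicators have disjoint supports, which proves the first claim.

In coverage mode, replace $y_K$ by $\sum_{l=1}^\ell(-1)^{l+1}\binom\ell ly_{K-l}$. Each remaining $y_r$ then has a coefficient of absolute value at most $2^\ell$. It remains to show that
$$\Big|\sum_{l=0}^\ell(-1)^l\binom\ell ly_{K-l}\Big|\le1\Big/\binom{K-1}\ell.\tag{7}$$
By convexity, we may take $V=h_Z$. If $i\in Z$, then all $y_r=1$ and the sum vanishes.

Otherwise, order $A\setminus\{i\}$ uniformly at random. Then $1-y_r$ is the probability that the first $r-1$ arms avoid $Z$. By inclusion–exclusion and exchangeability, the left side of (7) is the probability that the first $K-1-\ell$ arms avoid $Z$ and the next $\ell$ all lie in $Z$. This is one of $\binom{K-1}\ell$ disjoint, equally likely membership patterns of the first $K-1$ arms. ∎

Any vector in $[0,1]^A$ with integer sum $r$ is the marginal vector of a random $r$-subset. In general mode, this shows that Step 5 is feasible. In coverage mode, $q\ge0$ because $\pi_t\ge K\epsilon/m$ and $\eta=\epsilon$. Also $q\le1$, because $r_t/K\le1-1/K\le1-\eta$. So Step 5 is feasible there too.

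In coverage mode, $p_t=\pi_t$ exactly. In general mode, $\|p_t-\pi_t\|_1\le2K\eta$.

The set in Step 2 contains $\pi^*_{A_t}$, so projection at most doubles the distance to it. Clipping does not increase any error. For positive vectors,
$$\Big\|\frac a{\|a\|_1}-\frac b{\|b\|_1}\Big\|_1\le\frac{2\|a-b\|_1}{\|b\|_1}.$$
Since $\Phi\ge m\epsilon\ge4K\epsilon$, these facts give
$$\|\pi_t-\pi^*_{A_t}\|_1\le\frac1\epsilon\sum_{i\in A_t}|\hat\phi_{t,i}-\phi_i(A_t)|.$$

The estimators below are defined for all $i\in[M]$. Put
$$\mathcal E=\frac1\Gamma\max_i\sum_{t=1}^T\mathbb E\big|\hat\phi_{t,i}-Q(c_iV)(A_t)\big|.$$
In general mode and coverage mode, respectively, we obtain
$$\mathrm{FR}_T\le\frac{M^2}\epsilon\,\mathcal E+2K\eta T,\qquad\qquad\mathrm{FR}_T\le\frac{2^\ell M^2}\epsilon\,\mathcal E+\frac{MT}{\epsilon\binom{K-1}\ell}.\tag{8}$$

### B.2 Arbitrary Absences

**General mode.** Let $n_t(S)=|\{\tau\le t:S\subseteq A_\tau\}|$, and use
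$$\hat\phi_{t,i}=\sum_{\tau<t}\frac{X_\tau}\eta\,\frac{\mathbf 1\{S_\tau\subseteq A_t\}}{n_t(S_\tau)}\,c_i(S_\tau)Y_\tau .$$
The summands are independent, because the pools are fixed and exploration does not depend on the past. Moreover, $\mu_{A_\tau}(S)=\mu_{A_t}(S)$ whenever $S\subseteq A_\tau\cap A_t$. So the estimator has mean $\mathbb E_{\mu_{A_t}}[c_iV(1-1/n_t)]$.

Put $a_t=\mathbb E_{\mu_{A_t}}[1/n_t]\le1$. The bias is at most $\Gamma a_t$, and the variance is at most
$$\frac{\Gamma^2}\eta\,\mathbb E_{\mu_{A_t}}\Big[\frac{n_t-1}{n_t^2}\Big]\le\frac{\Gamma^2a_t}\eta.$$
Each coalition contributes a harmonic sum to $\sum_ta_t$, so
$$\sum_ta_t\le\frac1K\sum_{r=1}^K\frac{\binom Mr}{\binom mr}\ln eT\le\kappa\ln eT.$$
By Cauchy–Schwarz, $\mathcal E\le\sqrt{2\kappa T\ln(eT)/\eta}$. Take $\eta=(\kappa\ln(eT)/T)^{1/3}$ in (8). If this value exceeds one, the trivial bound $2KT$ suffices. This proves Part 1.

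**Coverage mode.** We use the following form of [18, Theorem 2.2]. With $n$ experts and linear losses in $[-1,1]$, suitably tuned exponential weights has regret at most $\sqrt{2T\ln n}$ against every fixed mixture, on every loss sequence.

Take the $2^M$ sets $Z\subseteq[M]$ as experts. Let $\hat V_t$ be the mixture of the $h_Z$ under the weights at the start of round $t$. Give expert $Z$ the loss $X_t(\hat V_t(S_t)-Y_t)h_Z(S_t)$. Since $h_\emptyset=0$, the valuation $V$ is a mixture of experts. Hence
$$\sum_tX_t\big(\hat V_t(S_t)-Y_t\big)\big(\hat V_t(S_t)-V(S_t)\big)\le\sqrt{2TM}.$$

Put $\gamma_t^2=\mathbb E\big[Q\big((\hat V_t-V)^2\big)(A_t)\big]$. Taking expectations gives $\eta\sum_t\gamma_t^2\le\sqrt{2TM}$. With $\eta=\epsilon$, Cauchy–Schwarz yields
$$\sum_t\gamma_t\le(2M)^{1/4}\epsilon^{-1/2}\,T^{3/4}.\tag{9}$$
The estimator $\hat\phi_{t,i}=Q(c_i\hat V_t)(A_t)$ has $\mathcal E\le\sum_t\gamma_t$. Together with (8), this proves Part 3 for arbitrary absences.

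### B.3 Random Absences

Let $\nu$ be the law of the pool, let $u=|U|$, and put $\bar\mu=\mathbb E_\nu\mu_A$. Regard $Q$ as an operator from $L^2(\bar\mu)$ to $L^2(\nu)$. Its adjoint is $(Q^*\psi)(S)=\mathbb E[\psi(A)\mid S]$, where $A\sim\nu$ and $S\sim\mu_A$.

**Lemma 6.** For every $x\ge1$, there is an orthonormal family $(\psi_k)$ in $L^2(\nu)$, with orthogonal projection $P$ onto its span, such that
$$\sum_k\|Q^*\psi_k\|^2\le e\,x^\vartheta,\qquad\|(I-P)Q\|^2\le x^{\vartheta-1}.$$

*Proof.* For $j\le u/2$, let $\mathcal W_j$ be the span of the functions
$$B\mapsto\prod_{b=1}^j\big(\mathbf 1\{a_b\in B\}-\mathbf 1\{a'_b\in B\}\big)$$
on subsets of $U$, where the $2j$ arms are distinct. We use three facts from [17, Lemmas 2.1 and 2.3, Theorems 3.1 and 3.2].

- The dimension of $\mathcal W_j$ is $\binom uj-\binom u{j-1}$.
- The spaces $\mathcal W_j$ are mutually orthogonal under every permutation-invariant law.
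- Under such a law, the squared norm on $\mathcal W_j$ is a fixed positive definite form, multiplied by the squared norm of one generating product.

For a uniform $r$-set, this last factor is $2^j(r)_j(u-r)_j/(u)_{2j}$. Counting dimensions shows that $\mathcal W_0,\dots,\mathcal W_d$, evaluated at the absent set $D$, decompose $L^2(\nu)$.

Given $S$, the set $D$ is a uniform $d$-subset of $U\setminus S$. Write $r=|S\cap U|$. Expanding a generating product gives, for every $\psi\in\mathcal W_j$,
$$(Q^*\psi)(S)=(-1)^j\frac{(d)_j}{(u-r)_j}\,\psi(S\cap U).$$
Given $r$, the set $S\cap U$ is uniform. So the spaces $Q^*\mathcal W_j$ are mutually orthogonal, and $\|Q^*\psi\|^2=\lambda_j\|\psi\|^2$ on $\mathcal W_j$, where
$$\lambda_j=\mathbb E_r\frac{(d)_j(r)_j}{(u-d)_j(u-r)_j}\le\Big(\frac{8Kd}{M^2}\Big)^j\le M^{(\vartheta-1)j}.$$
Here we used $u-d\ge3M/8$ and $u-r\ge3M/8$.

Let $J=\lfloor\log_Mx\rfloor$, and take orthonormal bases of the spaces $\mathcal W_j$ with $j\le\min\{J,d\}$. The first quantity in the lemma is at most $\sum_{j\le J}M^{\vartheta j}/j!\le e\,x^\vartheta$. The second is at most $M^{(\vartheta-1)(J+1)}\le x^{\vartheta-1}$. ∎

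Let $\hat V_t=0$ in general mode, and let $\hat V_t$ be the mixture from B.2 in coverage mode. Define $\gamma_t$ as before. Since $A_t$ is independent of the past, $\gamma_t^2=\mathbb E\|\hat V_t-V\|^2_{L^2(\bar\mu)}$.

Use $\hat\phi_{t,i}=\hat F(A_t)$, where
$$\hat F=\sum_k\hat a_k\psi_k+(I-P)Q(c_i\hat V_t),\qquad\hat a_k=\frac1{\eta(t-1)}\sum_{\tau<t}X_\tau Y_\tau\,c_i(S_\tau)\,(Q^*\psi_k)(S_\tau),$$
and $\hat a_k=0$ for $t=1$.

Put $F=Q(c_iV)$. For $t\ge2$, the coefficient $\hat a_k$ is an average of i.i.d. terms. Its mean is $\langle F,\psi_k\rangle$, and its variance is at most $\Gamma^2\|Q^*\psi_k\|^2/(\eta(t-1))$. For $t=1$, we use $\|PF\|\le\Gamma$. Lemma 6 then gives, for every $t$,
$$\mathbb E\|P(\hat F-F)\|^2\le\frac{2e\,\Gamma^2x^\vartheta}{\eta t},\qquad\mathbb E\|(I-P)(\hat F-F)\|^2\le\Gamma^2x^{\vartheta-1}\gamma_t^2.$$
The pool $A_t$ is independent of $\hat F$. Taking square roots and summing over $t$,
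$$\mathcal E\le5\sqrt{x^\vartheta T/\eta}+x^{(\vartheta-1)/2}\sum_t\gamma_t .$$

In general mode, $\gamma_t\le1$. Choose $x=T^{2/(3-\vartheta)}$ and $\eta=x/T\le1$. Then $\mathcal E\le6x$, and (8) proves Part 2.

In coverage mode, choose $x=\sqrt T$. By (9), $\mathcal E=O\big(M^{1/4}\epsilon^{-1/2}T^{(2+\vartheta)/4}\big)$, and (8) completes Part 3. ∎

## C. Proof of Theorem 3 (Optimal Exponents)

Theorem 1 supplies the lower bounds. Those for submodular valuations also hold for the larger class of monotone valuations.

For monotone valuations, Part 2 of Theorem 2 gives the upper bound $2/(3-\theta)$ under random absences. If $Kd=O(M\log M)$, then $\kappa\le\mathrm{poly}(M)$ by (1), and Part 1 gives $2/3$ for every class. The upper bound $1$ is trivial.

It remains to treat coverage valuations with $d=o(M)$. Fix $\delta\in(0,1)$ and let $T\ge2$.

Suppose first that $\kappa\le T^\delta$. Part 1 of Theorem 2 gives regret $\mathrm{poly}(M)\,O_\delta(T^{2/3+\delta})$. It also applies to random absences, by conditioning on the pools.

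Suppose instead that $\kappa>T^\delta$. By (1), $\log_2T\le2Kd/(\delta M)$. Choose
$$\ell=\lceil\delta\log_2T\rceil\le2\log_2T\le\frac{4Kd}{\delta M}.$$
Since $d=o(M)$, for all large $M$ and uniformly in $T$,
$$\frac{K-1}\ell\ge\frac{\delta M}{8d}\ge2^{1/\delta}.$$
Hence $\ell<K$ and $\binom{K-1}\ell\ge2^{\ell/\delta}\ge T$, while $2^\ell\le2T^\delta$. Part 3 of Theorem 2 gives regret $\mathrm{poly}(M)\,T^{\beta+\delta}$.

Letting $\delta\to0$ gives the upper bound $3/4$ under arbitrary absences and $\max\{2/3,(2+\theta)/4\}$ under random absences. ∎
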